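# Sparse Matrix Multiplication in Time $O(N+Ud^{1.367})$ for Balanced Product Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $C$ be $U\times U$ matrices with $N$ nonzero entries. The *pattern* of their product is the set of positions that receive at least one elementary product. Suppose that it has at most $d$ positions in every row and every column. The schoolbook algorithm then takes time $O(N+Ud^2)$, and to our knowledge no smaller power of $d$ was known for $d\le U^{1/3}$.

We give a deterministic algorithm with running time $O(N+Ud^{1.367})$ over any field. Over an arbitrary semiring, an exponent below 2 is possible exactly when dense multiplication is truly subcubic. In the I/O model we obtain $\tilde O(N/B+Ud^2/(B\sqrt M)+Ud^{4/3}/B)$ expected I/Os over any semiring. For $M\le d^{4/3}$ this is optimal up to logarithmic factors among algorithms that form every elementary product.

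The method has three further consequences over fields, all by randomized algorithms. LU factorization without pivoting takes time $O(Ud^{1.367}\log U)$ if the fill pattern has at most $d$ positions per row and column. A Gram matrix $AA^T$ whose pattern has $Z$ positions can be computed in time $O((N+Z)^{1.305})$, with no balance assumption. If the pattern has at most $D$ positions per row, and at most $d\le D$ entries per column survive cancellation, then time $\tilde O(N+UDd^{1/2+\varepsilon})$ suffices.

## 1 Introduction

This paper is about sparse matrix products whose output is spread evenly over the rows and columns. Jacob and Stöckel [18] singled out this *balanced* case. They showed that a product with $Z$ nonzero entries, $O(Z/U)$ of them in each row and column, can be computed in time $\tilde O(UZ^{(\omega-1)/2}+N)$. This is faster than their bound for general outputs.

With $d$ entries per row, their bound amounts to $(Ud)^{(\omega-1)/2}$ operations per row. When the sparsity does not come from cancellation, the schoolbook algorithm needs only $O(d^2)$ operations per row, however large $U$ is. Later output-sensitive algorithms also pay a power of $U$ per row. So for large matrices with short rows, a common situation in sparse computation, these algorithms gain nothing from fast matrix multiplication.

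We show that the dependence on $U$ can be removed. If the pattern of the product is balanced, then $O(d^{1.367})$ operations per row suffice, for all $U$ and $d$. The pattern is not known in advance, and the algorithm has too little time to list the elementary products. Nor does the pattern have to split into small blocks. For example, multiplying the point–line and line–plane incidence matrices of a finite projective 3-space gives a balanced pattern that is connected.

The algorithm uses the two halves of the balance condition for different purposes. Write $AC$ as a sum of outer products. All outer products that touch one output row together occupy at most $d$ columns, because that row is short. Their sum may occupy $d^2$ rows, but these can be hashed into $O(d)$ buckets, because the columns are short. The whole group is therefore one small dense product, and a few rows and columns suffice to touch all large outer products.

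### 1.1 Preliminaries

Entries come from a semiring whose zero annihilates. We use the word-RAM, where a word holds an entry or an index and a semiring operation takes constant time. We also use the I/O model [3], with memory size $M$ and block size $B$. Matrices are given as lists of their nonzero entries.

Let $A$ be $U\times V$ and $C$ be $V\times U$, with $N$ nonzero entries in total. We assume $U,V=O(N)$; otherwise add $O(U+V)$ to the running times. For an *inner index* $k$ put
$$I_k=\{i: A_{i,k}\ne0\},\qquad J_k=\{j: C_{k,j}\neq0\}.$$
The *pattern* of the product is $G=\bigcup_k I_k\times J_k$, and $Z=|G|$. It contains the support of $AC$. The two are equal when nothing cancels, for instance for Boolean, nonnegative or min-plus matrices. The *degree* of a row or column is its number of positions in $G$. The pattern is *$d$-balanced* if all degrees are at most $d$. Bounds such as $d\ge2$ are given to the algorithm.

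We first discard every $k$ for which $I_k$ or $J_k$ is empty. For a $d$-balanced pattern this leaves $|I_k|,|J_k|\le d$. To *expand* $k$ is to write down its $|I_k||J_k|$ elementary products. The notation $\tilde O$ hides factors polylogarithmic in $N+U$, while $\tilde O_d$ hides only factors polylogarithmic in $d$. The constant $\varepsilon>0$ is arbitrarily small.

Let $F_{\rm RAM}(a,b,c)$ and $F_{\rm I/O}(a,b,c)$ bound the cost of a dense $a\times b$ by $b\times c$ product, including reading and writing, both over the given semiring and over the Boolean semiring. Call $\omega\in[2,3]$ *admissible* if $F_{\rm RAM}(n,n,n)=O(n^\omega)$. The value 3 is always admissible.

**Fact 1 (see [18, Fact 1])** *Let $\omega$ be admissible and $\beta=\min\{a,b,c\}$. Then $F_{\rm RAM}(a,b,c)=O(abc\,\beta^{\omega-3})$. If $\omega$ is attained by recursive bilinear algorithms, then*
$$F_{\rm I/O}(a,b,c)=\tilde O\left(\frac{abc\,\beta^{\omega-3}}{M^{\omega/2-1}B}+\frac{ab+bc+ca}{B}\right).$$

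Over a field, let $\omega(a,b,c)$ be the exponent of an $n^a\times n^b$ by $n^b\times n^c$ product. This function is symmetric, homogeneous and convex [20]. The next bound extends OpenAI's bound of $9/4$ for square matrices [21]. It is due to Uznański [24], and is proved for all fields in [7].

**Fact 2 ([7, Theorem 1.2])** *Over every field, $\omega(1,\kappa,1)\le1+\kappa+1/(4\kappa)$ for $\kappa\ge1/2$.*

Boolean products reduce to products over $\mathbb Q$. Hence for a field or the Boolean semiring, Fact 2 bounds $F_{\rm RAM}$ up to a factor $n^\varepsilon$, and every $\omega\in(9/4,3]$ may be used in both parts of Fact 1.

### 1.2 Our results

The main theorem allows any inner dimension. For square matrices its factor $V+Z/d$ is at most $2U$.

**Theorem 3.** *Let $A$ be $U\times V$ and $C$ be $V\times U$, with $N$ nonzero entries. Suppose the pattern of their product is $d$-balanced and has $Z$ positions. Then $AC$ can be computed without error within the following bounds.*

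*(a) Over a field or the Boolean semiring, in expected time $O(N+(V+Z/d)\,d^{1.367})$.*

*(b) Over any semiring with admissible $\omega$, in expected time $O(N)+\tilde O_d((V+Z/d)\,d^{4/(5-\omega)})$, and also in expected time $\tilde O_d((N+Z)\,d^{(\omega-1)/2})$.*

*(c) Over any semiring with $\omega=3$, or over a field with $9/4<\omega\le3$, with an expected number of I/Os of*
$$\tilde O\left(\frac NB+\frac{V+Z/d}{B}\left(d^{4/3}+\Big(\frac{d^4}{M^{\omega-2}}\Big)^{1/(5-\omega)}\right)\right).$$

*(d) If $V=U$, deterministically in time $O(N+Ud^{1.367})$ in the setting of (a), and in time $O(N)+\tilde O_d(Ud^{4/(5-\omega)})$ in the setting of (b).*

A bound $O(N+Ud^c)$ gives dense multiplication in time $O(U^{1+c})$, by taking $d=U$. Together with (d), this shows that a semiring allows some $c<2$ if and only if it has a truly subcubic dense algorithm. Over fields, $c<5/4$ would improve the bound $9/4$. We do not close the gap between $5/4$ and $1.367$.

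For square matrices and $\omega=3$, the bound in (c) is $\tilde O(N/B+Ud^2/(B\sqrt M)+Ud^{4/3}/B)$. Block diagonal matrices with dense $d\times d$ blocks have $\Theta(Ud^2)$ elementary products, and only $O(M^{3/2})$ of them can be formed per $M/B$ I/Os [16]. So for $M\le d^{4/3}$ the bound is optimal, up to logarithmic factors, among algorithms that form every elementary product.

The speedup carries over to Gaussian elimination. The *fill pattern* of a square matrix is the smallest set of positions that contains its support and the diagonal, and that contains $(i,j)$ whenever it contains $(i,k)$ and $(k,j)$ with $k<\min\{i,j\}$. If this set is $d$-balanced, ordinary elimination takes up to $\Theta(Ud^2)$ operations.

**Theorem 4.** *Let $A$ be a $U\times U$ matrix over a field, with nonzero leading principal minors and a $d$-balanced fill pattern. Then its LU factorization can be computed in expected time $O(Ud^{1.367}\log U)$.*

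Covariance matrices are the motivating application in [18]. For products of the form $AA^T$, symmetry can take the place of balance.

**Theorem 5.** *Let $A$ be a matrix over a field with $N$ nonzero entries, and let the pattern of $AA^T$ have $Z$ positions. Then $AA^T$ can be computed in expected time $O((N+Z)^{1.305})$. If every $\omega>2$ is admissible, the exponent becomes $5/4+\varepsilon$.*

These theorems count positions of the pattern, whereas [18] counts only the entries that survive cancellation. The last theorem uses the latter count for the columns. It still needs a bound on the rows of the pattern.

**Theorem 6.** *Let $A$ and $C$ be $U\times U$ matrices over a field, with $N$ nonzero entries. Suppose each row of the pattern has at most $D$ positions and each column of $AC$ has at most $d\le D$ nonzero entries. Then there is an algorithm such that:*

*(a) It runs in time $\tilde O(N+UD\,d^{1/2+\varepsilon})$.*

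*(b) It returns $AC$ with probability at least $1-1/U^2$.*

Hashing the rows and then multiplying directly can take $UDd$ operations in this setting. Table 1 compares Theorem 3 with earlier bounds.

| Method | RAM time | Notes |
|---|---|---|
| Gustavson [15] | $Ud^2$ | Any semiring |
| Van Gucht et al. [25] | $(Ud)^{3/2}$ | No balance needed |
| Jacob–Stöckel [18] | $U(Ud)^{5/8}$ | Exploits cancellation |
| Abboud et al. [1] | $(Ud)^{4/3}$ | No balance needed, exploits cancellation |
| Alman et al. [5] | $(Ud)^{1.33328}$ | No balance needed, nonnegative integers |
| **Theorem 3** | $Ud^{1.367}$ | Fields, deterministic |

| Method | I/Os | Notes |
|---|---|---|
| Sorting all products | $Ud^2/B$ | Any semiring |
| Pagh–Stöckel [23] | $(Ud)^{3/2}/(B\sqrt M)$ | Any semiring, no balance needed |
| Jacob–Stöckel [18] | $U(Ud)^{5/8}/(M^{1/8}B)$ | Exploits cancellation |
| **Theorem 3** | $Ud^2/(B\sqrt M)+Ud^{4/3}/B$ | Any semiring |
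| **Theorem 3** | $Ud^{16/11}/(M^{1/11}B)+Ud^{4/3}/B$ | Fields |

**Table 1.** Bounds for $U\times U$ matrices with a $d$-balanced pattern and $N,Z=\Theta(Ud)$, using the exponent $9/4$. Logarithmic factors, $\varepsilon$ in exponents and the scanning cost $Ud/B$ are omitted.

**Result structure.** Section 2 treats a product that is confined to a few columns. Section 3 divides a balanced product into such pieces and proves Theorem 3. Section 4 proves Theorems 4, 5 and 6.

### 1.3 Related work

Yuster and Zwick [26] split the inner indices into light ones, which are expanded, and heavy ones, which go into a single dense product. Amossen and Pagh [8] made this approach sensitive to the size of the pattern. We keep the split, but distribute the heavy indices over many small dense products.

Compression of a sparse output is used by Iwen and Spencer [17], Pagh [22], Van Gucht et al. [25] and Jacob and Stöckel [18]. Abboud, Bringmann, Fischer and Künnemann [1] combined it with the split above. With Fact 2 their algorithm takes time $m^{4/3+\varepsilon}$, where $m$ is the total number of nonzero input and output entries. Alman, Nogler and Vassilevska Williams [5] lowered the exponent to $1.3332742$ for polynomially bounded nonnegative integers. Theorem 5 improves these bounds for Gram matrices without cancellation. Deterministic algorithms that allow cancellation appear in [9,12]. Our Lemma 1 is a version of the densification procedure of [1], which we prove in the form that we need.

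The closest work on bounded degrees concerns distributed computing. Gupta et al. [13] extract dense clusters from instances with $d$ entries per row and column. Gupta, Suomela and Vahidi [14] reach $O(d^{3/2})$ communication rounds on $U$ machines. Their problem is more general in that only a prescribed part of the output has to be sparse. However, all input and output positions are public and local computation is free, so neither the pattern nor the clusters have to be found.

Removing dense pieces by fast multiplication also occurs in fine-grained reductions [2]. Choosing representatives by a hitting set is a standard device [4]. What is new here is the observation that one shared output row, combined with compression of the columns, makes a whole group of outer products small in both outer dimensions.

Fast multiplication has long been used for dense LU factorization [10] and for matrices with small separators [19]. Theorem 4 assumes neither separators nor a symmetric pattern.

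**Comparison summary.** For $d\le U^{1/3}$, all earlier RAM bounds in Table 1 are $\Omega(Ud^2)$. For $d=U^x$ with $0<x\le0.81$, Theorem 3 is polynomially faster than all of them. This remains true if the balanced algorithm of [18] is run with Fact 2, which gives it the exponent $(5+x)^2/16$ against our $1+1.367x$.

## 2 The narrow case

**Lemma 1.** *Let $A$ have $s$ columns, and let $C$ be an $s\times r$ matrix with $r\le d$ and no zero row. Suppose every column of the pattern has at most $d$ positions. Then the pattern and the entries of $AC$ on it can be computed*

*(a) deterministically in time $\tilde O_d(F_{\rm RAM}(d,s,r))$,*

*(b) with an expected number of $\tilde O(F_{\rm I/O}(d,s,r))$ I/Os.*

*Proof.* Since $C$ has no zero row, every column of $A$ has at most $d$ nonzero entries, and $A$ has at most $dr$ nonzero rows. We number these rows by strings of $L=\lceil\log(dr)\rceil$ bits.

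*Computing the values.* Suppose first that we know a superset $S$ of the pattern with at most $2d$ positions per column. Let $T\subseteq S$ be the set of positions whose value is still unknown. Put $b=\lceil\log 4d\rceil$, and let $h$ map the rows to $\{0,1\}^b$. Form the matrix $\hat A$ with rows $\hat A_{u,*}=\sum_{i:h(i)=u}A_{i,*}$. By distributivity,
$$(\hat AC)_{u,j}=\sum_{i:h(i)=u}(AC)_{i,j}.$$
A *conflict* is a pair $((i,j),(i',j))\in T\times S$ with $i\ne i'$. It *survives* if $h(i)=h(i')$. If $(i,j)\in T$ is the first member of no surviving conflict, then $(\hat AC)_{h(i),j}=(AC)_{i,j}$.

There are at most $2d|T|$ conflicts. We choose $h$ one bit at a time, so that each bit at least halves the number of conflicts whose rows still agree. To choose the next bit, visit the rows in order. The fate of a conflict is decided when the later of its two rows is visited. Give each row the bit that keeps at most half of the conflicts decided at that row.

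To make this choice, we keep a table indexed by a column, a value of the earlier bits and a value of the new bit. It counts the positions of $S$, and of $T$, in the rows already visited. The table has size $O(dr)$, and a row needs $O(1)$ accesses for each of its positions in $S$. One bit therefore takes time $O(dr)$.

After $b$ bits at most $|T|/2$ conflicts survive. So one dense product of shape $O(d)\times s\times r$ determines at least half of $T$, and after $O(\log d)$ rounds $T$ is empty.

*Finding the pattern.* Replace the nonzero entries of $A$ and $C$ by the Boolean value 1. For $0\le\ell\le L$, merge the rows of $A$ whose numbers share their first $\ell$ bits, and let $G_\ell$ be the support of the resulting Boolean product. It is the image of the pattern under the merging, so it has at most $d$ positions per column.

For $\ell=0$ we take the whole single row as $S$. For $\ell>0$ we extend the row number of each position of $G_{\ell-1}$ by one bit in both ways. This gives a superset of $G_\ell$ with at most $2d$ positions per column. In either case the procedure above, run over the Boolean semiring, computes $G_\ell$. The set $G_L$ is the pattern, and one more run over the given semiring computes the values.

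In total we use $O(\log^2d)$ dense products and $\tilde O_d(ds+dr)$ further time. This proves (a).

For (b), choose each $h$ uniformly at random. A round then halves $|T|$ in expectation, so the expected number of rounds in a run is $O(\log d)$. Forming $\hat A$, finding the positions without a surviving conflict and reading their values take a constant number of sorts of $O(ds+dr)$ records. ■

The lemma has a mirror image, in which $A$ has at most $r$ nonzero rows, the rows of the pattern are short, and columns of $C$ are merged.

When the lemma is applied to many subproblems, rounding up to whole blocks costs nothing extra. We store the subproblems consecutively. Those that fit in memory are solved during one scan, and each of the others has size $\Omega(B)$.

## 3 Subdividing into narrow parts

A group $K$ of inner indices is *anchored* at row $i$ if $i\in I_k$ for all $k\in K$. Its *width* is then $r=|\bigcup_{k\in K}J_k|$. The pattern contains $\{i\}\times J_k$ for every $k\in K$, so

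$$r\le\text{the degree of row } i\le d. \tag{1}$$

The pattern of the partial product $A_{*,K}C_{K,*}$ is contained in $G$, so its columns have at most $d$ positions. Hence Lemma 1 computes this partial product, with $s=|K|$. Groups anchored at a column are defined and handled symmetrically.

**Lemma 2.** *Let the pattern be $d$-balanced, and let $1\le e\le d$. In time $O(N)$, or with $\tilde O(N/B)$ I/Os, we can randomly partition the inner indices into a set $K_0$ and anchored groups of sizes $s_1,s_2,\dots$ and widths $r_1,r_2,\dots$ such that*

*(a) $\mathbf E\sum_{k\in K_0}|I_k||J_k|\le\min\{Ve^2,Ne\}+V$,*

*(b) $\sum_l s_l\le\min\{V,N/e\}$,*

*(c) $\mathbf E\sum_l r_l=O(Z\log(d)/e)$.*

*Proof.* Call $k$ *light* if $|I_k|<e$ and $|J_k|<e$, and *heavy* otherwise. Mark every row and column independently with probability $p=\min\{1,2\ln(d)/e\}$. Each heavy $k$ chooses as its anchor a marked row in $I_k$ or a marked column in $J_k$, if there is one. Indices with the same anchor form a group. All other indices go to $K_0$.

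A light index has at most $e|I_k|\le e^2$ elementary products. A heavy index has at most $d^2$, and it lands in $K_0$ with probability at most $(1-p)^e\le d^{-2}$. This gives (a). There are at most $N/e$ heavy indices, which gives (b). By (1), the total width is at most the sum of the degrees of the marked rows and columns. That sum has expectation $2pZ$, which gives (c). ■

To use (b) and (c), we bound the cost of a group by a linear function of its size and width. From now on let
$$\kappa=\frac{1+\sqrt3}{4},\qquad\text{so that}\qquad 1+\frac1{4\kappa}=2\kappa<1.3661.$$

**Lemma 3.** *Let $s\ge1$ and $1\le r\le d$.*

*(a) For $1\le\rho\le d$, $2\le\omega\le3$ and $\beta=\min\{s,r\}$,*
$$dsr\,\beta^{\omega-3}\le(s+r/\rho)\,d\rho\,(d/\rho)^{\omega-2}\qquad\text{and}\qquad ds+sr+dr\le2(s+r/\rho)\,d\rho .$$

*(b) Over a field or the Boolean semiring, with $\rho=d^{1-\kappa}$, we have $F_{\rm RAM}(d,s,r)=O((s+r/\rho)\,d^{2\kappa+\varepsilon})$.*

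*Proof.* (a) Put $t=r/\rho\le d/\rho$. If $s\le t$, then $\beta=s$ and $dsr\beta^{\omega-3}=t\,d\rho\,s^{\omega-2}\le t\,d\rho\,t^{\omega-2}$. If $s>t$, then $\beta\ge t$ and $dsr\beta^{\omega-3}\le s\,d\rho\,t^{\omega-2}$. The second inequality follows from $sr\le ds$ and $dr=t\,d\rho$.

(b) The function $f(x)=\omega(1,x,x+1-\kappa)-x$ is convex. We have $f(0)=2-\kappa\le2\kappa$, and Fact 2 gives $f(\kappa)\le1+1/(4\kappa)=2\kappa$. Thus $f\le2\kappa$ on $[0,\kappa]$. Writing $t=d^x$, we obtain
$$F_{\rm RAM}(d,t,\lceil\rho t\rceil)=O(t\,d^{2\kappa+\varepsilon})\qquad\text{for }1\le t\le\lceil d^\kappa\rceil .$$
The constant is uniform in $t$, since $x$ can be rounded up to one of finitely many values at an arbitrarily small loss in the exponent.

Now take $t=\lceil r/\rho\rceil$ and cut the inner dimension into $\lceil s/t\rceil$ pieces. The cost is $O((s+t)\,d^{2\kappa+\varepsilon})$, and $t\le s+r/\rho$. ■

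*Proof (of Theorem 3).* Partition the inner indices by Lemma 2. Expand the indices in $K_0$, and compute the partial product of each group by Lemma 1. Sort all results by position and add those at equal positions. Every inner index is used exactly once, so the result is $AC$.

On the RAM we use radix sort. We renumber the rows and columns of each group through one reusable array of size $O(U)$. These steps are linear in the amount of data, so no factor $\log U$ arises.

Suppose that, for some $\rho$ and $\Gamma$, the dense product of a group of size $s$ and width $r$ costs $O((s+r/\rho)\Gamma)$. By Lemmas 1 and 2, the expected time is
$$O\big(N+\min\{Ve^2,Ne\}\big)+\tilde O_d\left(\Big(\min\{V,N/e\}+\frac{Z}{e\rho}\Big)\Gamma\right). \tag{2}$$

For (a), take $e=d^\kappa$ and $\rho=d/e$. Lemma 3(b) gives $\Gamma=d^{2\kappa+\varepsilon}$. Since $e^2=d^{2\kappa}$ and $2\kappa<1.367$, the claim follows from (2).

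For the first bound in (b), take $e=d^{2/(5-\omega)}$ and $\rho=d/e$. Fact 1 and Lemma 3(a) give $\Gamma=d^2e^{\omega-3}=e^2$. For the second bound, take $e=d^{(\omega-1)/2}$ and $\rho=1$. Then $\Gamma=d^{\omega-1}=e^2$, and (2) is $\tilde O_d((N+Z)e)$.

For (c), take $\rho=d/e$. All steps outside Lemma 1 consist of sorting and scanning. By Fact 1 and both inequalities of Lemma 3(a), the expected number of I/Os is
$$\tilde O\left(\frac{N+Ve^2}{B}+\frac{V+Z/d}{B}\Big(\frac{d^2}{e}+\frac{d^2e^{\omega-3}}{M^{\omega/2-1}}\Big)\right).$$
Choose $e=\max\{d^{2/3},(d^2/M^{\omega/2-1})^{1/(5-\omega)}\}$, which is at most $d$. Both terms in the inner parentheses are then at most $e^2$, and the claim follows.

For (d), only the partition has to be made deterministic. Round the value of $e$ used for (a), or for the first bound in (b), down to a power of two. A *sweep of size $s$* visits the rows in order. At row $i$, as long as at least $s$ unassigned indices $k$ have $i\in I_k$, it makes $s$ of them into a group anchored at $i$. A sweep takes linear time, which here is $O(Ud)$.

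Apply sweeps of sizes $e,e/2,\dots,1$ to the indices with $|I_k|\ge e$. The first sweep creates at most $U/e$ groups. After a sweep of size $2s$, every row belongs to fewer than $2s$ of the unassigned sets $I_k$. So fewer than $2sU/e$ indices remain, and the sweep of size $s$ creates fewer than $2U/e$ groups. The last sweep leaves no index unassigned. Treat the other heavy indices in the same way using columns, and expand the light indices.

We obtain $O((U/e)\log d)$ groups, each of size at most $e$. The total time is
$$O(N+Ue^2)+\tilde O_d\big((U/e)\,F_{\rm RAM}(d,e,d)\big).$$
Here $F_{\rm RAM}(d,e,d)$ is $O(e^3d^\varepsilon)$ in the setting of (a) and $O(e^3)$ in the setting of (b). This proves (d). ■

Two consequences are immediate. Suppose that each of the $U$ vertices of a digraph reaches at most $d$ vertices and is reached by at most $d$, counting itself. Its transitive closure is obtained by $\lceil\log d\rceil$ Boolean squarings, all with $d$-balanced patterns. Since $2\kappa<1.367$, these take time $O(Ud^{1.367})$ in total.

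Second, the proof of (d) needs dense products only of side $e\ge d^{2/3}/2$. The truly subcubic algorithm of Alman and Vassilevska Williams for polynomially bounded integer weights [6] therefore applies. Square min-plus products with a $d$-balanced pattern, whose finite entries are integers of absolute value $d^{O(1)}$, take time $O(N+Ud^{2-\delta})$ for some $\delta>0$.

## 4 Beyond a single balanced product

### 4.1 Gaussian elimination

The products that arise in elimination may touch many more rows than they have inner indices. It matters here that Theorem 3(a) depends on $V+Z/d$ and not on the number of rows.

*Proof (of Theorem 4).* Write $A=LR$, with $L$ unit lower triangular and $R$ upper triangular. Put
$$S_{i,j}=A_{i,j}-\sum_{k<\min\{i,j\}}L_{i,k}R_{k,j}. \tag{3}$$
Then $R_{i,j}=S_{i,j}$ for $i\le j$, and $L_{i,j}=S_{i,j}/S_{j,j}$ for $i>j$. By induction, both factors are supported in the fill pattern. Call $\min\{i,j\}$ the *stage* of position $(i,j)$. The fill pattern has at most $2d$ positions of each stage. For each stage we keep a list of contributions to (3), which initially holds the entries of $A$.

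We process an interval $K$ of stages recursively, beginning with $[1,U]$. On entry, the lists of the stages in $K$ account for all terms with $k<\min K$. If $K=\{t\}$, we add up the list and obtain row $t$ of $R$ and column $t$ of $L$.

Otherwise, split $K$ into a first half $K_1$ and a second half $K_2=[a,b]$. Process $K_1$, and then compute
$$L_{[a,b],K_1}\,R_{K_1,[a,U]}\qquad\text{and}\qquad L_{[b+1,U],K_1}\,R_{K_1,[a,b]}.$$
The ranges of these two products partition the positions whose stage lies in $K_2$. Append their negated entries to the lists. The entry condition now holds for $K_2$, which we process next.

In both products every inner index is smaller than every row and column index. Their patterns therefore lie in the fill pattern and are $d$-balanced. Each has inner dimension $|K_1|$, at most $2d|K_1|$ input entries and at most $2d|K_2|$ pattern positions. After renumbering the rows and columns that occur, Theorem 3(a) computes them in expected time $O(|K|d^{1.367})$.

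The intervals at one depth of the recursion are disjoint, and there are $O(\log U)$ depths. Each list receives $O(d)$ entries per depth, so adding up the lists takes time $O(Ud\log U)$. ■

### 4.2 Gram matrices

For $C=A^T$ we have $J_k=I_k$. An anchor then confines both the rows and the columns of its group, and no hashing is needed. We only have to find anchors of low degree, for which we use a known estimator.

**Fact 7 ([11]; see also [23, Lemma 1])** *For every constant $c$, the degrees of all rows of the pattern can be estimated within a factor 2 in time $\tilde O(N)$, with failure probability at most $N^{-c}$.*

*Proof (of Theorem 5).* The estimates will affect only the running time, which is always polynomial in $N$. With $c$ large enough we may therefore assume that they are accurate. Let $m=\Theta(N+Z)$ be $N$ plus their sum, and let $e$ and $\theta$ be parameters. Call a row *low* if its estimate is at most $\theta$, and *high* otherwise. There are at most $m/\theta$ high rows. Let $A_{\rm lo}$ and $A_{\rm hi}$ be the corresponding submatrices. By symmetry it suffices to compute $A_{\rm hi}A_{\rm hi}^T$ and $A_{\rm lo}A^T$.

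For the first product, expand the indices $k$ for which $I_k$ has fewer than $e$ high rows. This costs $O(me)$. At most $m/e$ indices remain, and we put them into one dense product.

For the second product, expand the indices for which $I_k$ has fewer than $e$ low rows, again at cost $O(me)$. Mark each low row with probability $\min\{1,2\ln(m)/e\}$, and anchor each remaining index at a marked row of $I_k$. An index has no such row with probability at most $m^{-2}$. We expand these indices at expected cost $O(m)$.

Consider a group of size $s$ whose anchor has degree $r\le2\theta$. All its sets $I_k$ lie within the $r$ indices that occur in the anchor's row of the pattern. Its contribution is thus a dense product of shape at most $r\times s\times r$, which costs $O((s+r)\theta^{\omega-1})$. The sizes $s$ add up to at most $m/e$. The degrees $r$ add up to $\tilde O(m/e)$ in expectation. The expected total time is
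$$\tilde O\big(me+m\theta^{\omega-1}/e+F_{\rm RAM}(m/\theta,\,m/e,\,m/\theta)\big).$$

Take $e=m^{0.3045}$ and $\theta=m^{0.487}$. The first term has exponent $1.3045$. The exponent of the second tends to $1.30425$ as $\omega$ tends to $9/4$. By Fact 2 and homogeneity, the third has exponent at most
$$0.513+0.6955+\frac{0.513^2}{4\cdot0.6955}+\varepsilon<1.304 .$$
This proves the first bound. If every $\omega>2$ is admissible, take $e=m^{1/4}$ and $\theta=m^{1/2}$ and use Fact 1. ■

### 4.3 Cancellations

Terms from different groups may cancel, so a group need not have short columns even though $AC$ does. We therefore compress all groups with the same hash function, and decode only after adding them.

*Proof (of Theorem 6).* Run one sweep of size $s=\lceil\sqrt d\rceil$ over all inner indices. It creates at most $U/s$ groups, each of width at most $D$. Afterwards every row of $A$ has fewer than $s$ entries at unassigned indices. Every row of $C$ has at most $D$ entries, so the unassigned indices have at most $UsD$ elementary products.

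Let $P$ be an $8d\times U$ zero–one matrix with at most one 1 per column. We can compute $PAC$ as follows. For each group $K$, form $PA_{*,K}$ and multiply it by the at most $D$ nonzero columns of $C_{K,*}$. Fact 2 gives $\omega(1,1/2,1)=2$, so this product takes time $O(\lceil D/d\rceil d^{2+\varepsilon})$. Add the results into an $8d\times U$ array, together with the elementary products of the unassigned indices, placed according to $P$. The total time is $O(N+UDd^{1/2+\varepsilon})$.

It remains to recover $AC$ from polylogarithmically many such products. Choose $t=O(\log U)$ independent random functions $h_l:[U]\to[8d]$. Let $P_l$ have a 1 at $(h_l(i),i)$ for each $i$. Let $P_{l,b}$ keep only those columns $i$ of $P_l$ whose $b$-th bit is 1, and be zero elsewhere. Compute all products $P_lAC$ and $P_{l,b}AC$.

Call $(i,j)$ *clean* for $l$ if no other nonzero entry in column $j$ of $AC$ has hash value $h_l(i)$. This has probability at least $7/8$. By a Chernoff bound and a union bound, with probability at least $1-1/U^2$ every position is clean for more than half of the $l$. In that event $(AC)_{i,j}$ is the majority of the values $(P_lAC)_{h_l(i),j}$, as in [18, Lemma 1].

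For each $l$, $u$ and $j$, form the candidate position $(i,j)$, where the $b$-th bit of $i$ is 1 exactly when $(P_{l,b}AC)_{u,j}\neq0$. Discard it if $i$ is not a row index. A nonzero entry of $AC$ appears as a candidate for every $l$ for which it is clean. We evaluate the $O(Udt)$ candidates by majority and report the distinct nonzero ones. This takes time $\tilde O(Ud)$. ■

## References

1. A. Abboud, K. Bringmann, N. Fischer, and M. Künnemann. The time complexity of fully sparse matrix multiplication. In *SODA*, 2024.
2. A. Abboud, K. Bringmann, S. Khoury, and O. Zamir. Hardness of approximation in P via short cycle removal: cycle detection, distance oracles, and beyond. In *STOC*, 2022.
3. A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. *Commun. ACM*, 31(9), 1988.
4. D. Aingworth, C. Chekuri, P. Indyk, and R. Motwani. Fast estimation of diameter and shortest paths (without matrix multiplication). *SIAM J. Comput.*, 28(4), 1999.
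5. J. Alman, J. Nogler, and V. Vassilevska Williams. Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. arXiv:2612.46974.
6. J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
7. A. Amanov, M. van den Berg, and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054.
8. R. R. Amossen and R. Pagh. Faster join-projects and sparse matrix multiplications. In *ICDT*, 2009.
9. H. Bennett, K. Gajulapalli, A. Golovnev, and E. Warton. Output-sparse matrix multiplication using compressed sensing. arXiv:2508.10250.
10. J. R. Bunch and J. E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Math. Comp.*, 28, 1974.
11. E. Cohen. Structure prediction and computation of sparse matrix products. *J. Comb. Optim.*, 2(4), 1998.
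12. O. Graia. Optimal deterministic fully sparse matrix multiplication. arXiv:2608.18496.
13. C. Gupta, J. Hirvonen, J. H. Korhonen, J. Studený, and J. Suomela. Sparse matrix multiplication in the low-bandwidth model. In *SPAA*, 2022.
14. C. Gupta, J. Suomela, and H. Vahidi. Sparse matrix multiplication exponent 1.5 in the low-bandwidth model. arXiv:2611.15201.
15. F. G. Gustavson. Two fast algorithms for sparse matrices: multiplication and permuted transposition. *ACM Trans. Math. Softw.*, 4(3), 1978.
16. J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. In *STOC*, 1981.
17. M. Iwen and C. Spencer. A note on compressed sensing and the complexity of matrix multiplication. *Inf. Process. Lett.*, 109(10), 2009.
18. R. Jacob and M. Stöckel. Fast output-sensitive matrix multiplication. In *ESA*, 2015.
19. R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.*, 16(2), 1979.
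20. G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theor. Comput. Sci.*, 23, 1983.
21. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
22. R. Pagh. Compressed matrix multiplication. *ACM Trans. Comput. Theory*, 5(3), 2013.
23. R. Pagh and M. Stöckel. The input/output complexity of sparse matrix multiplication. In *ESA*, 2014.
24. P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.
25. D. Van Gucht, R. Williams, D. P. Woodruff, and Q. Zhang. The communication complexity of distributed set-joins with applications to matrix multiplication. In *PODS*, 2015.
26. R. Yuster and U. Zwick. Fast sparse matrix multiplication. *ACM Trans. Algorithms*, 1(1), 2005.
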